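# Exact Facet Conditions for Clique Projection and Lifting in the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrêa, Delle Donne, Koch and Marenco generate cuts for the stable set polytope by projecting a sequence of cliques and lifting a clique inequality back. They prove that the result defines a facet when the cliques form a $k$-partite strong hypertree and satisfy two further adjacency conditions. We replace all these hypotheses by a connectivity condition that applies to arbitrary sequences. For tree-like sequences, which include all of theirs, we determine the dimension of every lifted face and obtain necessary and sufficient facet conditions. For these sequences we also give a refined lifting that always ends in a facet. In almost every graph no sequence satisfies the earlier hypotheses, whereas ours certify facets with any prescribed positive integer lifting factors. Our condition can be tested in polynomial time for tree-like sequences and is NP-complete in general.

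## 1. Introduction

A set of vertices of a graph $G=(V,E)$ is *stable* if it spans no edge. The convex hull of the incidence vectors of the stable sets is the *stable set polytope* $STAB(G)$. Cutting-plane methods for the maximum stable set problem need strong valid inequalities for this polytope, and the strongest are those that define facets.

Such inequalities are usually obtained in one of two ways. The first starts from a prescribed structure or graph operation. Examples are cliques and lifted odd holes [11], connected sets of critical edges [3], gear compositions [6] and clique families [7]. The second starts from a procedure that runs on any graph, and then asks when its output is a facet. This article belongs to the second line.

Mannino and Sassano [9] specialized the clique projection of Lovász and Plummer [8] to edges. Rossi and Smriglio [13] turned edge projection into a separation routine for rank inequalities, whose facet properties were studied by Rebennack et al. [12]. Xavier and Campêlo [14] proved a lifting lemma and used it to derive facets from $k$-partite hypertrees of cliques. Corrêa, Delle Donne, Koch and Marenco [4] combined the two ideas. Their *strengthened procedure* projects cliques $W_1,\dots,W_r$, takes a clique $W_{r+1}$ of the resulting graph, and lifts its inequality back to $G$.

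The closest result to ours is Theorem 1 of [4], which relaxes the conditions of [14]; we know of no later relaxation. It guarantees a facet when the projected cliques have a common size $k$, induce a $k$-partite graph and form a strong hypertree, provided that an adjacency condition holds and one of the $k$ parts has no neighbor outside the cliques. The procedure itself requires none of this.

In this article we split the vertices that each clique adds into *exchange classes*, and show that these classes govern the dimension of the lifted face.

- For an arbitrary sequence, the procedure gives a facet if each clique adds exactly one class and no variable is forced to zero. Otherwise the number of classes and of such variables bounds the loss of dimension (Theorem 1).
- For *tree-like* sequences we obtain the exact dimension, and hence necessary and sufficient conditions (Theorem 2). Using one lifting factor per class always produces a facet (Theorem 3).
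- For strong hypertrees, the adjacency condition of [4] is superfluous, and the condition on one part can be replaced by the connectivity of an explicit graph, which is also necessary (Corollary 1).
- In a random graph of fixed density, the hypotheses of [4] hold for no sequence, while ours hold for sequences of every fixed length (Theorem 4).

Section 2 recalls the procedure, and Section 3 introduces exchange classes. Section 4 treats tree-like sequences. Section 5 compares the results with [4], Section 6 discusses the complexity of the conditions, and Section 7 concludes. The probabilistic proof is given in the appendix.

## 2. The Projection and Lifting Operations

Let $n=|V|$, let $N(v)$ be the neighborhood of $v$, and write $x_W=\sum_{v\in W}x_v$. We identify sets with their incidence vectors. Facets are understood to be nonempty.

**Definition 1** ([4, 8]). The *projection* of a clique $W$ of $G$ is the graph $G\mid W$ obtained by adding every non-edge $uv$ with $W\subseteq N(u)\cup N(v)$. A *projection sequence* is a list $W_1,\dots,W_m$, with $m=r+1\ge2$, in which $W_t$ is a clique of $G_{t-1}$, where $G_0=G$ and $G_t=G_{t-1}\mid W_t$.

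Fix such a sequence, and put
$$V_0=\emptyset,\qquad V_t=W_1\cup\dots\cup W_t,\qquad U_t=W_t\setminus V_{t-1}.$$
For $0\le t\le m$, let $\mathcal S_t$ be the family of stable sets of $G$ that meet each of $W_1,\dots,W_t$, and let $F_t=\operatorname{conv}\mathcal S_t$. Thus $F_0=STAB(G)$.

**Lemma 1** ([4]). *For $t\le r$, every member of $\mathcal S_t$ is stable in $G_t$. Consequently,*
$$|S\cap W_t|\le 1\qquad\text{for all } S\in\mathcal S_{t-1},\ 1\le t\le m. \tag{1}$$

*Proof.* By induction, $S\in\mathcal S_t$ is stable in $G_{t-1}$. If the projection of $W_t$ joined two vertices of $S$, the vertex of $S\cap W_t$ would be adjacent to one of them in $G_{t-1}$. ∎

So $F_t$ is the face of $F_{t-1}$ defined by $x_{W_t}\le1$. Step $t$ is *proper* if $\mathcal S_t\ne\mathcal S_{t-1}$, and $\pi_t$ is the number of proper steps among $1,\dots,t$.

The strengthened procedure of [4] starts with $f_r(x)=x_{W_m}$ and computes, for $t=r,\dots,1$,
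$$\lambda_t=\max\{f_t(S)-1 : S\in\mathcal S_{t-1}\setminus\mathcal S_t\},\qquad f_{t-1}(x)=f_t(x)+\lambda_t(x_{W_t}-1). \tag{2}$$
Let $\mathcal O_t$ be the family of sets attaining this maximum. If step $t$ is not proper, then $\lambda_t=0$ and $\mathcal O_t=\emptyset$. We study the faces
$$R_t=\{x\in F_t: f_t(x)=1\},\qquad 0\le t\le r.$$
The next lemma is the lifting argument of [4, 14], with the tight sets recorded.

**Lemma 2.** *The inequality $f_t(x)\le1$ is valid for $F_t$, and*
$$R_t=\operatorname{conv}(\mathcal S_m\cup\mathcal O_{t+1}\cup\dots\cup\mathcal O_r).$$
*Moreover, $\dim R_t\ge\dim F_m+\pi_r-\pi_t$.*

*Proof.* Let $S\in\mathcal S_t$. If $S\in\mathcal S_r$, then $f_t(S)=|S\cap W_m|\le1$, with equality exactly when $S\in\mathcal S_m$. Otherwise $S\in\mathcal S_{j-1}\setminus\mathcal S_j$ for one $j$ with $t<j\le r$. Then $f_t(S)=f_j(S)-\lambda_j\le1$, with equality exactly when $S\in\mathcal O_j$.

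In particular $R_r=F_m$ and $R_j\subseteq R_{j-1}$. The hyperplane $x_{W_j}=1$ contains $R_j$ and no member of $\mathcal O_j$. Hence each proper step adds at least one dimension. ∎

If $\mathcal S_m=\emptyset$, then $R_r$ is empty and is not a facet of $F_r$. Throughout Sections 3 and 4 we assume $\mathcal S_m\neq\emptyset$.

## 3. The Exchange Classes of a Sequence

The following relation plays the part that critical edges play in Chvátal's condition for rank facets [3].

**Definition 2.** Let $D_t$ be the set of vertices that lie in no member of $\mathcal S_t$. For $j\le t$, two vertices $u,v\in U_j\setminus D_t$ are *$t$-exchangeable* if there are $S,S'\in\mathcal S_t$ with
$$u\in S,\qquad v\in S',\qquad S\cap V_{j-1}=S'\cap V_{j-1}.$$
The connected components of this relation on the sets $U_j\setminus D_t$, $j\le t$, are the *$t$-classes*. We put
$$q_t=|D_t|+(\text{number of $t$-classes}),$$
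so that $q_0=0$. A *class* is an $m$-class, and a vertex is *blocked* if it belongs to $D_m$.

Since $V_0=\emptyset$, the set $U_1\setminus D_t$ is always a single $t$-class.

**Lemma 3.** *$\dim F_t\ge n-q_t$ for $0\le t\le m$.*

*Proof.* We exhibit linearly independent differences of members of $\mathcal S_t$. For every $t$-class $C\subseteq U_j$, choose a spanning tree of exchangeable pairs. Each tree edge $uv$ gives a vector $S-S'$ that vanishes on $V_{j-1}$ and, by (1), equals $e_u-e_v$ on $U_j$. For every $v\notin V_t\cup D_t$, choose $S\in\mathcal S_t$ containing $v$. Then $S\setminus\{v\}\in\mathcal S_t$, which gives the vector $e_v$.

Order the coordinates as $U_1,\dots,U_t,V\setminus V_t$. The chosen vectors form a block triangular matrix, and each diagonal block has independent rows. Their number is
$$\sum_C(|C|-1)+|V\setminus(V_t\cup D_t)|=n-q_t. \qquad ∎$$

**Theorem 1.** *For every projection sequence and every $t\in\{0,\dots,r\}$,*
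$$\dim R_t\ \ge\ \dim F_t-(q_m-\pi_r).$$
*In particular, suppose that*

- **(A)** *no vertex is blocked, and*
- **(B)** *each of $U_1,\dots,U_m$ consists of exactly one class.*

*Then $\dim F_t=n-t$ for all $t\le m$, and $f_t(x)\le1$ defines a facet of $F_t$ for all $t\le r$. Thus $f_0(x)\le1$ defines a facet of $STAB(G)$.*

*Proof.* Each proper step lowers the dimension, so $\dim F_t\le n-\pi_t$. By Lemmas 2 and 3,
$$\dim R_t\ge n-q_m+\pi_r-\pi_t\ge\dim F_t-(q_m-\pi_r).$$

Assume (A) and (B), so that $q_m=m$. For each $t$, take $u\in U_t$ and $S\in\mathcal S_m$ containing $u$. Then $S\cap V_{t-1}\in\mathcal S_{t-1}\setminus\mathcal S_t$, so every step is proper. Together with $\dim F_m\ge n-m$, this gives $\dim F_t=n-t$. It also gives $q_m-\pi_r=1$. Finally $R_t\ne F_t$, because $f_t$ vanishes on the nonempty family $\mathcal S_r\setminus\mathcal S_m$. ∎

Other starting inequalities can be used, as in [14]. If (A) and (B) hold with $r$ in place of $m$, then $\dim F_t=n-t$ for $t\le r$. Any facet of $F_r$ then gains a dimension at each step of (2), and so lifts to a facet of $STAB(G)$.

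As an illustration, take the wheel with hub $0$ and rim $1,2,3,4,5$, which is also an example in [4]. Projecting $W_1=\{0,4,5\}$ joins $1$ to $3$, so we may take $W_2=\{0,1,2,3\}$. Then
$$\mathcal S_2=\{\{0\},\{4,1\},\{4,2\},\{5,2\},\{5,3\}\}.$$
No vertex is blocked, and $U_2=\{1,2,3\}$ is one class. We get $\lambda_1=1$, and Theorem 1 certifies the facet $2x_0+x_{\{1,\dots,5\}}\le2$. Theorem 1 of [4] does not apply to this sequence, because every vertex of $W_1$ has a neighbor outside $W_1$.

## 4. Exact Conditions for Tree-Like Sequences

For $S\in\mathcal S_{j-1}$, let
$$A_j(S)=\{w\in W_j : (S\cap V_{j-1})\cup\{w\}\text{ is stable in }G\}.$$
If $A_j(S)$ contains a vertex of $V_{j-1}$, then (1) shows that this vertex lies in $S$ and is the only element of $A_j(S)$. So $A_j(S)$ is either one vertex of $V_{j-1}$ or a subset of $U_j$.

**Definition 3.** An index $p<j$ is a *parent* of $j$ if, for $S\in\mathcal S_{j-1}$, the set $A_j(S)$ depends only on the vertex $a$ of $S\cap W_p$. We then write $A_j(a)$ for this set, with $A_j(a)=\emptyset$ if $a\in D_{j-1}$. The sequence is *tree-like* if every $j\in\{2,\dots,m\}$ has a parent $p(j)$.

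The definition does not restrict the sizes of the cliques or of their intersections. Every sequence with $r=1$ is tree-like, and Section 5.1 shows that so is every sequence covered by Theorem 1 of [4]. In this section the sequence is tree-like and its parents are fixed. The only property of projections that we use is (1).

### 4.1. The Equations of $F_t$

A *selection* of length $t$ is a list $(w_1,\dots,w_t)$ with $w_1\in W_1$ and $w_j\in A_j(w_{p(j)})$ for $2\le j\le t$. Selections are the solutions of a constraint system on a tree, as studied by Freuder [5]. When the $W_j$ are cliques of $G$ that partition $V$, and the edges between them follow a forest, Bärmann, Gemander and Merkert [1] give a full linear description of $F_m$. We need only its affine hull, but in our more general setting.

**Lemma 4.** *Let $1\le t\le m$.*

1. *A list $(w_1,\dots,w_t)$ is a selection if and only if some $S\in\mathcal S_t$ satisfies $S\cap W_j=\{w_j\}$ for all $j\le t$.*
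2. *Let $2\le j\le t$, and let $S,S'\in\mathcal S_t$ contain the same vertex $a$ of $W_{p(j)}$. If $S$ contains $u\in U_j$, then $S'$ contains a vertex of $U_j$ that is $t$-exchangeable with $u$.*

*Proof.* In part 1, the "if" direction is immediate. For the converse, by induction $T=\{w_1,\dots,w_{t-1}\}$ belongs to $\mathcal S_{t-1}$. Since $w_t\in A_t(T)$, the set $T\cup\{w_t\}$ belongs to $\mathcal S_t$. By (1), it meets each $W_j$ only in $w_j$.

For part 2, take the entries of $S$ at $j$ and at its descendants in the parent tree, and the entries of $S'$ elsewhere. This is a selection. Descendants have larger indices, so the corresponding member of $\mathcal S_t$ contains $u$ and agrees with $S'$ on $V_{j-1}$. Also $u\in A_j(a)$ implies $A_j(a)\subseteq U_j$, so the vertex of $S'\cap W_j$ lies in $U_j$. ∎

For a $t$-class $C\subseteq U_j$ with $j\ge2$, let $P_C$ be the set of vertices of $W_{p(j)}$ that lie in a member of $\mathcal S_t$ meeting $C$. Define
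$$h_C(x)=x_{P_C}-x_C .$$
For the $t$-class $C\subseteq U_1$, define $h_C(x)=1-x_C$.

**Lemma 5.** *The affine hull of $F_t$ is given by the $q_t$ independent equations*
$$x_v=0\quad(v\in D_t),\qquad h_C(x)=0\quad(C\text{ a $t$-class}).$$
*In particular, $\dim F_t=n-q_t$.*

*Proof.* By Lemma 4(2), a member of $\mathcal S_t$ meets $P_C$ if and only if it meets $C$. It meets each of them at most once, and it always meets the $t$-class in $U_1$. So all the equations hold on $F_t$.

For $C\subseteq U_j$, the linear part of $h_C$ is supported in $V_j\setminus D_t$ and equals $-x_C$ on $U_j$. Hence the equations are independent. Lemma 3 completes the proof. ∎

From now on $h_C$ refers to $t=m$. Without blocked vertices these functions take simple values outside $F_m$.

**Lemma 6.** *Assume (A), and let $1\le t\le m$.*

1. *The $t$-classes are the classes contained in $V_t$, and their functions $h_C$ vanish on $F_t$.*
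2. *For each $S\in\mathcal S_{t-1}\setminus\mathcal S_t$ there is a class $C(S)\subseteq U_t$ such that $h_{C(S)}(S)=1$, while $h_C(S)=0$ for every other class $C\subseteq V_t$.*
3. *Every class in $U_t$ equals $C(S)$ for some $S\in\mathcal S_{t-1}\setminus\mathcal S_t$.*

*Proof.* By (A), every set $A_j(a)$ is nonempty, so every selection extends to length $m$. Hence each member of $\mathcal S_t$ agrees on $V_t$ with a member of $\mathcal S_m$. This proves part 1.

For part 2, take $S'\in\mathcal S_m$ agreeing with $S$ on $V_{t-1}$. As $S$ misses $W_t$, we have $S'\cap V_t=(S\cap V_t)\cup\{u\}$ for some $u\in U_t$. Since $h_C(S')=0$, for $C\subseteq V_t$ the value $h_C(S)$ is $1$ if $u\in C$ and $0$ otherwise.

For part 3, take $S'\in\mathcal S_m$ meeting the class, and let $S=S'\cap V_{t-1}$. ∎

### 4.2. Strengthened Procedure

Define an affine map $\sigma:\mathbb R^V\to\mathbb R^{q_m}$ by
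$$\sigma(x)=\big((x_v)_{v\in D_m},\ (h_C(x))_{C\text{ a class}}\big).$$
Let $M_t$ be the matrix with rows $\sigma(S)$ for $S\in\mathcal O_{t+1}\cup\dots\cup\mathcal O_r$.

**Theorem 2.** *The following hold for every tree-like sequence.*

1. *For $0\le t\le r$, we have $\dim R_t=n-q_m+\operatorname{rank}M_t$. Hence $f_t(x)\le1$ defines a facet of $F_t$ if and only if*
$$\operatorname{rank}M_t=q_m-q_t-1 .$$
2. *Assume (A). Then $f_t(x)\le1$ defines a facet of $F_t$ for all $t\in\{0,\dots,r\}$ if and only if $U_m$ is exactly one class and, for $1\le t\le r$, every class in $U_t$ equals $C(S)$ for some $S\in\mathcal O_t$.*
3. *Assume that every $U_t$ is nonempty. Then $F_t$ is a facet of $F_{t-1}$ for all $t\in\{1,\dots,m\}$ if and only if (A) and (B) hold.*

*Proof.* (1) By Lemma 5, the zero set of $\sigma$ is $\operatorname{aff}F_m$, which is contained in $\operatorname{aff}R_t$. Therefore
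$$\dim R_t=\dim F_m+\dim\sigma(\operatorname{aff}R_t).$$
By Lemma 2, this image is the row space of $M_t$. Lemma 5 supplies $\dim F_m$ and $\dim F_t$.

(2) By Lemma 6(1), $q_t$ is the number of classes in $V_t$. As $M_r$ has no rows, $R_r$ is a facet of $F_r$ exactly when $U_m$ is one class. Assume that it is. Then step $m$ is proper, so no $R_t$ contains $F_r$.

Suppose that every class in $V_r$ is attained by an optimal set. Choose one such set for each class in $U_{t+1}\cup\dots\cup U_r$. By Lemma 6(2), these rows and classes give a triangular submatrix of $M_t$ with unit diagonal. Its order is $q_r-q_t=q_m-q_t-1$. Since $R_t\ne F_t$, the face $R_t$ is a facet.

Conversely, suppose that a class $C\subseteq U_t$ is not attained in $\mathcal O_t$. By Lemma 6, $h_C(x)\ge0$ is valid for $F_{t-1}$ and defines a proper face. This face contains $\mathcal S_t\cup\mathcal O_t$, and hence contains both $R_{t-1}$ and $F_r$. It is strictly larger than $R_{t-1}$, so $R_{t-1}$ is not a facet.

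(3) Sufficiency is part of Theorem 1. Conversely, suppose that $\dim F_t=n-t$ for all $t$. The equations $x_{W_j}=1$, $j\le t$, are independent because each $U_j$ is nonempty, so they define $\operatorname{aff}F_t$.

Suppose that $v$ is blocked, and let $t$ be minimal with $v\in D_t$. Then $x_v=\sum_{j\le t}\beta_j(x_{W_j}-1)$ identically, and $\beta_t\ne0$ by minimality. Comparing coefficients on $U_t$ gives $U_t=\{v\}$. But some member of $\mathcal S_{t-1}$ contains $v$, and it then belongs to $\mathcal S_t$, a contradiction.

So (A) holds, and each $U_t$ contains a class. Lemma 5 gives $q_m=m$, which implies (B). ∎

### 4.3. Refined Procedure

Theorem 2(2) shows how the strengthened procedure can miss a facet. One factor $\lambda_t$ serves all the classes in $U_t$, and it may be tight for only some of them. We therefore give each class its own factor.

Assume (A), and choose a class $C_0\subseteq U_m$. Put $g_r=-h_{C_0}$. For $t=r,\dots,1$, compute for each class $C\subseteq U_t$
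$$\lambda_C=\max\{g_t(S):S\in\mathcal S_{t-1}\setminus\mathcal S_t,\ C(S)=C\},$$
and set
$$g_{t-1}=g_t-\sum_{C\subseteq U_t}\lambda_Ch_C. \tag{3}$$

If (A) fails, apply (3) to the graph $G-D_m$ and the sets $W_t\setminus D_m$. Then restore the blocked vertices one at a time by ordinary sequential lifting [10, 11]. Recall its statement: if $c^\top x\le d$ defines a facet of $STAB(H-v)$, and $d'$ is the maximum $c$-weight of a stable set of $H-v-N(v)$, then $c^\top x+(d-d')x_v\le d$ defines a facet of $STAB(H)$.

**Theorem 3.** *For every tree-like sequence and every class $C_0\subseteq U_m$, the refined procedure produces a facet of $STAB(G)$. Under (A), this facet is defined by $g_0(x)\le0$.*

*Proof.* Assume (A). Lemma 6 gives the following values.

- On $\mathcal S_m$, the function $g_0$ vanishes.
- For $S\in\mathcal S_r\setminus\mathcal S_m$, the value $g_0(S)$ is $-1$ if $C(S)=C_0$, and $0$ otherwise.
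- For $S\in\mathcal S_{t-1}\setminus\mathcal S_t$ with $t\le r$, we have $g_0(S)=g_t(S)-\lambda_{C(S)}\le0$.

Thus $g_0\le0$ is valid and defines a proper face. By Lemma 6(3), this face contains $F_m$ and, for every class $C\ne C_0$, a set $S$ with $C(S)=C$. By Lemma 6(2), the images of these $q_m-1$ sets under $\sigma$ are linearly independent. So the face has dimension at least $(n-q_m)+(q_m-1)=n-1$.

In general, deleting $D_m$ preserves (1), the family $\mathcal S_m$ and the classes. It replaces $A_j(S)$ by $A_j(S)\setminus D_m$, so it also preserves the parents. The reduced sequence satisfies (A), and (3) gives a facet of $STAB(G-D_m)$. Sequential lifting turns it into a facet of $STAB(G)$. ∎

## 5. On the Strength of Theorems 1 and 2

### 5.1. Strong Hypertrees

Theorem 1 of [4] has four numbered conditions, imposed for every $t\le r$. They imply the following.

- **(H1)** $|W_t|=k$ for $t\le r$, and $V_r$ is partitioned into $k$ stable sets $V^1,\dots,V^k$ of $G$, which we call *colors*.
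- **(H2)** For $2\le t\le r$, the clique $W_t$ arises from an earlier clique by replacing one vertex with a vertex outside $V_{t-1}$.
- **(H3)** $W_m$ is a maximal clique of $G_r$.
- **(H4)** $W_m\cap V^k=\emptyset$, and no vertex of $V^k$ has a neighbor outside $V_r$.

Only (H2) needs comment. A strong hypertree with $t\ge2$ hyperedges has $k+t-1$ vertices, and each of its hyperedges shares $k-1$ vertices with another one. Applying this to each initial segment of the sequence gives (H2). We do not use condition 3 of [4], which restricts the adjacencies between $V^1,\dots,V^{k-1}$ and the rest of the graph.

**Lemma 7.** *Assume (H1) and (H2), and let $1\le t\le r$.*

1. *The sets $S\cap V_t$ with $S\in\mathcal S_t$ are exactly the $k$ sets $V^i\cap V_t$. Hence the sequence is tree-like, with $p(j)=1$ for all $j$.*
2. *Two distinct vertices are non-adjacent in $G_t$ if and only if some member of $\mathcal S_t$ contains both.*

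*Proof.* If all colors belong to $\mathcal S_{t-1}$, then (1) and $|W_t|=k$ show that each meets $W_t$ exactly once. By induction, all colors belong to $\mathcal S_r$. So when $W_t$ arises by replacing $v'$ with $v$, these two vertices have the same color. They also satisfy $x_v=x_{v'}$ on $F_t$. Part 1 follows by induction on $t$.

In part 2, the "if" direction is Lemma 1. We prove the converse by induction, starting from the trivial case $t=0$. Let $y,z$ be non-adjacent in $G_t$. Then some $w\in W_t$ is adjacent to neither of them in $G_{t-1}$. Let $V^i$ be the color of $w$.

If $y\ne w$, some member of $\mathcal S_{t-1}$ contains $y$ and $w$. This set belongs to $\mathcal S_t$, so by part 1 it contains $V^i\cap V_t$. Hence $y$ has no $G$-neighbor in $V^i\cap V_t$, which is also true if $y=w$. The same applies to $z$. Thus $(V^i\cap V_t)\cup\{y,z\}\in\mathcal S_t$. ∎

For $w\in V$, let $I(w)=\{i: N_G(w)\cap V^i=\emptyset\}$. Let $\Gamma$ be the graph on $U_m$ in which $u$ and $v$ are adjacent when $I(u)\cap I(v)\ne\emptyset$.

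**Corollary 1.** *Assume (H1)–(H3) and $I(w)\ne\emptyset$ for all $w\notin V_r$. Then $f_t(x)\le1$ defines a facet of $F_t$ for all $t\in\{0,\dots,r\}$ if and only if $\Gamma$ is nonempty and connected. In particular, this holds under (H1)–(H4).*

*Proof.* The set $I(w)$ is also nonempty for $w\in V_r$, since it contains the color of $w$. If $z\in W_m$ and $i\in I(z)$, then $V^i\cup\{z\}\in\mathcal S_m$. If $z\notin W_m$, then by (H3) it has a $G_r$-non-neighbor in $W_m$, and Lemma 7(2) puts it in a member of $\mathcal S_m$. So (A) holds.

Each of $U_1,\dots,U_r$ is one class. By Lemma 7(1), the classes in $U_m$ are the components of $\Gamma$. Theorem 1 gives sufficiency, and Theorem 2(2) gives necessity.

Under (H4), we have $k\in I(w)$ for all $w\notin V_r$, so $\Gamma$ is complete. By (A) and Lemma 7(1), some $S\in\mathcal S_m$ satisfies $S\cap V_r=V^k$. This set meets $W_m$ outside $V_r$, so $\Gamma$ is nonempty. ∎

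Corollary 1 contains Theorem 1 of [4]. If (H3) fails or some $I(w)$ is empty, the sequence is still tree-like, and Theorem 2(1) applies whenever $\mathcal S_m\ne\emptyset$.

### 5.2. Random Graphs

Let $G(n,\rho)$ be the random graph with edge probability $\rho$. Such graphs form one of the two test families in [4].

**Theorem 4.** *Fix $\rho\in(0,1)$, an integer $r\ge1$ and positive integers $\mu_1,\dots,\mu_r$. With probability tending to $1$ as $n\to\infty$, the graph $G=G(n,\rho)$ has both of the following properties.*

1. *No projection sequence of $G$, of any length, satisfies the hypotheses of Theorem 1 of [4].*
2. *Some projection sequence of pairwise disjoint sets $W_1,\dots,W_{r+1}$ satisfies (A) and (B), and has $\lambda_t=\mu_t$ for all $t$. It generates the facet*
$$x_{W_{r+1}}+\sum_{t=1}^r\mu_t\,x_{W_t}\ \le\ 1+\sum_{t=1}^r\mu_t .$$

For part 1, conditions (H1) and (H4) force a vertex of $V^k$ to have degree less than
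$$|V_r|\le k\,\alpha(G)\le\omega(G)\,\alpha(G),$$
where $\alpha$ and $\omega$ are the stability and clique numbers. With probability tending to $1$, this product is $O(\log^2n)$ while all degrees are linear in $n$. Part 2 is proved in Appendix A.

## 6. The Recognition Problem

We now show that (A) and (B) are easy to test for tree-like sequences. Testing for facets becomes hard if the tree structure is dropped, or if a single additional class is allowed.

**Theorem 5.**

1. *One can decide in polynomial time whether a projection sequence is tree-like. If it is, one can compute all $D_t$, all $t$-classes and all $h_C$ in polynomial time.*
2. *For arbitrary projection sequences, deciding whether (A) and (B) hold is NP-complete. Deciding whether $f_t(x)\le1$ defines a facet of $F_t$ for all $t$ is NP-hard.*
3. *Deciding whether $f_0(x)\le1$ defines a facet of $STAB(G)$ is both NP-hard and coNP-hard, even if $r=1$, (A) holds and $U_2$ consists of two classes.*

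*Proof.* (1) Suppose that the parents and the sets $A_i(a)$ are known for $i<j$. Given sets $X_i\subseteq W_i$, we can decide whether some selection of length $j-1$ has $w_i\in X_i$ for all $i$. It suffices to delete, from the leaves of the tree to its root, each vertex that has no compatible choice at some child.

For $p<j$, $a\in W_p$ and $w\in W_j$, ask whether some selection with $w_p=a$ avoids $N(w)$, and whether some selection with $w_p=a$ meets $N(w)$. By Lemma 4(1), $p$ is a parent of $j$ exactly when no pair $(a,w)$ gets two positive answers. The first answers then give the sets $A_j(a)$.

A vertex $v$ lies outside $D_t$ exactly when some selection of length $t$ avoids $N(v)$. We can also list the pairs that occur as $(w_{p(j)},w_j)$ in such selections. By Lemma 4(2), two vertices of $U_j$ are $t$-exchangeable exactly when they occur with a common vertex of $W_{p(j)}$. This gives the $t$-classes and the sets $P_C$.

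(2) Conditions (A) and (B) are certified by $O(n)$ members of $\mathcal S_m$, so the first problem is in NP. We reduce from deciding whether $\alpha(H)\ge\kappa$, where $2\le\kappa\le|V(H)|$.

Let $H'$ consist of $2\kappa+1$ disjoint copies of $H$, and let $m=\kappa(2\kappa-1)$. The graph $G$ has vertex set $\{1,\dots,m\}\times V(H')$. Distinct vertices $(s,u)$ and $(t,v)$ are adjacent if $s=t$, $u=v$ or $uv\in E(H')$. Let $W_t=\{t\}\times V(H')$.

If $\alpha(H)<\kappa$, then $\alpha(H')\le(2\kappa+1)(\kappa-1)=m-1$. So $\mathcal S_m=\emptyset$, condition (A) fails, and $R_r$ is not a facet.

If $\alpha(H)\ge\kappa$, take any $u,v\in V(H')$. The copies containing neither vertex hold a stable set of size $m$. Placing $m-1$ of its vertices in the cliques other than $W_t$ shows that $(t,u)$ and $(t,v)$ are unblocked and exchangeable. Hence (A) and (B) hold, and Theorem 1 applies.

(3) Deciding whether $\alpha(H_1)=\alpha(H_2)$ is NP-hard and coNP-hard. Indeed, the join of $H$ with $\kappa$ independent vertices has stability number $\max\{\alpha(H),\kappa\}$. This equals $\alpha(H)$ exactly when $\alpha(H)\ge\kappa$, and it equals $\kappa$ exactly when $\alpha(H)\le\kappa$.

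We may assume that each $H_i$ has a vertex $z_i$ adjacent to all its other vertices. Let $G[W_2]$ be the join of $H_1$ and $H_2$. Add a clique $W_1=\{a_v:v\in W_2\}$ of new vertices. For $v\in V(H_i)$, join $a_v$ to all of $W_2\setminus\{v,z_i\}$.

No vertex of $W_1$ misses two non-adjacent vertices of $W_2$, so $W_2$ is a clique of $G\mid W_1$. No vertex is blocked, and the classes are $W_1$, $V(H_1)$ and $V(H_2)$. Thus $q_2=3$.

The family $\mathcal O_1$ consists of the maximum stable sets of $G[W_2]$. Let $s$ be their size. Such a set lies in $H_1$ or in $H_2$, and its row in $M_0$ is $(1,-s,0)$ or $(1,0,-s)$, respectively. By Theorem 2(1), $f_0\le1$ defines a facet exactly when both rows occur, that is, when $\alpha(H_1)=\alpha(H_2)$. ∎

In the last construction, $f_0\le1$ can define a facet although $f_1\le1$ never defines a facet of $F_1$. So Theorem 2(1) detects facets that do not come from lifting a facet at each step. When $\alpha(H_1)\ne\alpha(H_2)$, the strengthened procedure misses a facet, while the refined one finds one.

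## 7. Conclusions

The facet guarantee for clique projection and lifting needs no hypertree structure: conditions (A) and (B) suffice for every sequence. For tree-like sequences, the exchange classes and the optimal solutions of the lifting problems determine the dimension exactly, and lifting class by class always yields a facet. For other sequences we have a sufficient condition and a dimension bound, and Theorem 5 excludes an exact polynomial-time test unless P = NP. We have not evaluated the refined procedure computationally.

## Appendix A. Proof of Theorem 4(2)

We write *whp* for "with probability tending to $1$". Let $m=r+1$ and $\ell=\lceil\frac32\log_{1/\rho}n\rceil$. Choose a positive constant $\varepsilon<1/(2+2\max_t\mu_t)$ so small that $(e/\varepsilon)^\varepsilon\rho^{1-\varepsilon}\le\rho^{5/6}$. Then
$$\Pr[\operatorname{Bin}(\ell,1-\rho)<\varepsilon\ell]\le\big((e/\varepsilon)^\varepsilon\rho^{1-\varepsilon}\big)^\ell\le n^{-5/4}. \tag{4}$$
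Put $\gamma=(1-\rho)/2$ and $\eta=\varepsilon\gamma^m/(2m)$.

### A.1. Construction of the Sequence

Split $V$ in advance into sets $Y_0,\dots,Y_m$ of nearly equal size. We expose the graph in four stages.

*Stage 1.* Expose $G[Y_0]$. There are linearly many disjoint trials, so whp it contains an induced complete $r$-partite graph with parts $J_1,\dots,J_r$, where $|J_t|=\mu_t+1$. Fix one, and let $J$ be its vertex set.

*Stage 2.* For $1\le t\le r$, let $B_t$ be the set of $y\in Y_t$ for which $N(y)\cap J$ equals $J_t$ with one vertex removed. Let $B_m$ be the set of $y\in Y_m$ adjacent to all of $J$. Reveal only these sets. Whp each has size $\Omega(n)$.

*Stage 3.* Expose each $G[B_t]$, and let $X$ be its number of cliques of size $\ell$. With $b=|B_t|$, the usual second moment computation [2] gives
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{i=2}^{\ell}\frac{\binom{\ell}{i}\binom{b-\ell}{\ell-i}}{\binom b\ell}\,\rho^{-\binom i2}\le\sum_{i\ge2}\Big(\frac{\ell^2\rho^{-\ell/2}}{b}\Big)^i=o(1),$$
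because $\rho^{-\ell/2}=O(n^{3/4})$. So whp $X\ge\mathbb EX/2$.

Call such a clique *bad* if some vertex of $B_t$ outside it has fewer than $\varepsilon\ell$ non-neighbors in it. By (4), the expected number of bad cliques is at most $n^{-1/4}\,\mathbb EX$. By Markov's inequality, whp some clique $K_t\subseteq B_t$ of size $\ell$ is not bad. Choose it using only $G[B_t]$, and define
$$W_t=K_t\quad(t\le r),\qquad W_m=K_m\cup J.$$

*Stage 4.* Expose everything else. Whp the following two properties hold.

- **(P1)** For every $t$, each vertex $z\notin W_t$ has at least $\varepsilon\ell$ non-neighbors in $K_t$.
- **(P2)** If $s\ne t$, and $L\subseteq K_s$ and $L'\subseteq K_t$ have size at least $\eta\ell$, then at least $\gamma|L||L'|$ pairs in $L\times L'$ are non-adjacent.

For $z\in B_t$, property (P1) holds by the choice of $K_t$. For $z\notin B_t\cup J$, the relevant pairs were unexposed, so (4) and a union bound apply. The case $z\in J$ arises only for $t\le r$. If $z\in J\setminus J_t$, it has no neighbor in $K_t$. If $z\in J_t$, its number of non-neighbors in $K_t$ is distributed as $\operatorname{Bin}(\ell,1/(\mu_t+1))$, which whp exceeds $\varepsilon\ell$.

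The pairs between distinct sets $K_s$ and $K_t$ were also unexposed. By Chernoff's bound, (P2) fails with probability at most $m^2\,4^\ell\exp(-\gamma\eta^2\ell^2/4)=o(1)$.

The sets $W_1,\dots,W_r$ are cliques of $G$. Any two non-adjacent vertices of $W_m$ lie in a common $J_t$. Every vertex of $W_t$ is adjacent to at least one of them, so they are adjacent in $G_t$. Thus $W_1,\dots,W_m$ is a projection sequence of disjoint sets.

### A.2. Verification of (A) and (B)

Property (P2) has two consequences.

- **(P3)** Suppose that sets $L_j\subseteq K_j$ of size at least $\eta\ell$ are given for some indices $j\ne t$. Then all but fewer than $m\eta\ell$ vertices of $K_t$ have at least $\gamma|L_j|$ non-neighbors in every $L_j$.
- **(P4)** Any sets $L_j\subseteq K_j$ of size at least $\varepsilon\gamma\ell$, with distinct indices, have a stable transversal.

For (P3), if $\eta\ell$ or more vertices failed for a single $L_j$, they would violate (P2). For (P4), choose the vertices one at a time using (P3), and restrict the remaining sets to the non-neighbors of each chosen vertex. All sets keep size at least $\varepsilon\gamma^m\ell=2m\eta\ell$, so a choice is always available.

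Let $z\in V$. By (P1), we may apply (P4) to the non-neighborhoods of $z$ in those $K_t$ with $z\notin W_t$. Adding $z$ to the transversal gives a member of $\mathcal S_m$. This proves (A).

Let $u\in W_t=U_t$, and let $L_j$ be its non-neighborhood in $K_j$ for $j\ne t$. Since $m\eta<1/2$, properties (P1) and (P3) show that more than half of the vertices $v\in K_t$ have at least $\varepsilon\gamma\ell$ non-neighbors in every $L_j$. For each such $v$, (P4) gives a transversal $T$ of the sets $K_j$, $j\neq t$, with $T\cup\{u\}$ and $T\cup\{v\}$ both in $\mathcal S_m$. So every vertex of $W_t$ is exchangeable with more than half of $K_t$. Any two vertices of $W_t$ therefore lie in the same class, which proves (B).

### A.3. The Lifting Factors

Suppose that $\lambda_j=\mu_j$ for all $j>t$, so that
$$f_t(x)=x_{W_m}+\sum_{j=t+1}^r\mu_j(x_{W_j}-1).$$
Let $S\in\mathcal S_{t-1}\setminus\mathcal S_t$. Every term of the sum is nonpositive at $S$. If $|S\cap W_m|\le1$, then $f_t(S)\le1$.

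Otherwise $S\cap W_m\subseteq J_j$ for some $j$. Then $S$ misses $W_j$, so $j\ge t$. If $j>t$, then $f_t(S)\le|J_j|-\mu_j=1$. If $j=t$, then $f_t(S)\le\mu_t+1$.

The last bound is attained. By (P4), the sets $K_j$ with $j\le r$ and $j\ne t$ have a stable transversal $T$, and no edge joins $J_t$ to these sets. So $J_t\cup T$ belongs to $\mathcal S_{t-1}\setminus\mathcal S_t$ and has value $\mu_t+1$. Hence $\lambda_t=\mu_t$ for all $t$, by downward induction. Theorem 1 now gives the stated facet. ∎
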